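# What an Anomaly Buys: Tight Bounds for Distribution Estimation and Testing under Sensitive Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensitive privacy (SP) protects every record that is normal or would become normal after $k$ changes to the database, and exempts the rest. We ask how much statistical accuracy these exemptions can buy when the anomaly model may be designed freely. Consider a Poisson sample of expected size $n$ from a distribution on $d$ symbols, and models that flag at most $m\le n$ records in expectation under every such distribution. We show that the best $\ell_1$ error of an $(\varepsilon,k)$-SP estimator is of order

$$\min\Big\{1,\ \sqrt{d/n}+\frac{d}{\varepsilon n+\sqrt{dm}+m/k}\Big\}.$$

The lower bound holds for every anomaly model. The matching mechanisms use a public random seed and a random identifier attached to each record. The anomalies are therefore worth the better of two things: a public sample of $m$ records, or an increase of $\varepsilon$ by $m/(kn)$. The second option is unavailable to data-independent models, and to the $(\beta,r)$-anomaly model once $k\ge\sqrt\beta$. In the same sampling model we characterize, up to constant factors, which pairs of populations can be told apart, provided that $m\ge1$ and the bound on anomalies holds for all their mixtures. All our lower bounds for general models follow from one inequality, which we prove by a first-moment estimate for Skorohod integrals.

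**Index Terms**—sensitive privacy, differential privacy, anomaly models, public data, minimax lower bounds, hypothesis testing

## 1 Introduction

Differential privacy (DP) [3] hides the presence of every record, and so it cannot report unusual ones. Sensitive privacy, introduced by Asif, Papakonstantinou and Vaidya [2] and developed in [1], resolves this conflict by exempting the records that are robustly anomalous. Its appeal is that few records are anomalous, so most people keep the guarantee that DP would have given them.

The definition accepts any anomaly model and any mechanism, but the accuracy results of [1] concern anomaly queries. That paper ends by proposing the study of other anomaly models and other kinds of analysis. This raises a quantitative question: *if only $m$ of $n$ records are anomalous, how much more can an SP mechanism learn about the population than a DP mechanism?*

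A natural guess is that the anomalies act as $m$ public samples. This guess is wrong. Suppose that we estimate the bias of a coin with $\varepsilon=0$, $k=1$ and $m=\sqrt n$. A public sample gives error of order $n^{-1/4}$. We construct an anomaly model under which the error is of order $n^{-1/2}$, as if there were no privacy constraint.

An anomaly model can gain so much because it chooses whom to exempt after looking at the whole database, protected records included. This also obstructs lower bounds, since conditioning on the exempt records changes the law of the others. The only structure that SP provides is that an exempt record stays anomalous under $k$ changes. We show that this structure determines the answer.

Our contributions are the following. Throughout, the sample size is Poisson.

- We bound how fast the output law of an SP mechanism can change with the population, for an arbitrary anomaly model. The bound depends on the model only through expected numbers of anomalies (Theorem 1). A stronger bound holds for data-independent models and for $(\beta,r)$-anomalies (Theorem 2).
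- We construct the *scan mechanism*, which releases a weighted count of the distinct records with additive Gumbel noise. Its only randomness is a public seed, and removing a normal record never changes its output. The number of anomalies has an exponential tail on every database (Theorem 3).
- We determine the minimax rate of distribution estimation in all five parameters $n,d,\varepsilon,k,m$, where $m$ bounds the expected number of anomalies (Theorem 4).
- We give an instance-by-instance characterization of simple hypothesis testing, for $m\ge1$ and a bound on anomalies that holds for all mixtures of the two hypotheses (Theorem 5).

The upper bounds in Theorems 4 and 5 use a public seed and random record identifiers. The lower bounds allow both and need neither. The scan mechanism is an extremal example, and we make no claim about its running time.

## 2 Related Work

Sensitive privacy [1], [2] comes with mechanisms that identify a single anomaly, and with a Pareto optimality theorem for that task under a fixed model. We study population-level tasks and optimize over the model as well. We know of no earlier lower bound for such tasks that covers all anomaly models.

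Under differential privacy, the $\ell_1$ error for distributions on $d$ symbols is of order $\min\{1,\sqrt{d/n}+d/(\varepsilon n)\}$ [6], [7]. Canonne, Kamath, McMillan, Smith and Ullman [8] characterized private simple testing through a clamped likelihood ratio. These are the cases without anomalies of the problems we solve. Our testing proof borrows their clamping and their split of the domain by likelihood ratio.

Protected privacy [4] and one-sided privacy [5] exempt records by a rule that does not depend on the rest of the data. The same is true of private learning with public data. There, several lower bounds show that one essentially cannot beat the better of using only the public records and treating all records as private [9], [10], [11]. Their proofs need the public records to be designated in advance. Our results show that this dichotomy fails under SP by a polynomial factor, and identify the one further option that replaces it.

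Our lower bound differentiates the mechanism with respect to the population, as the score attack [12] does. It grades records by their distance to becoming normal, in the spirit of propose-test-release [13]. The duality and isometry for the Poisson Skorohod integral are classical [14], and Trauthwein [15] gives general bounds on its moments of order between 1 and 2. We need a first-moment bound in terms of the expected size of the support of the integrand, which we prove directly.

The scan mechanism combines the Poisson form of the Gumbel-max trick [16] with a pool of random subsets, an idea that we take from Talagrand's random monotone formulas [17]. Its anomaly model resembles a scan statistic [18]. Outputs that are unchanged by deleting most records also appear in stable sample compression [19], but without robustness to $k$ arbitrary changes.

## 3 Preliminaries

### Databases and anomalies

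We follow the definitions of [1]. Let $\mathcal X$ be a finite set of record values. A database is a histogram $x\in\mathcal D=\mathbb N^{\mathcal X}$, and $\mathbf e^i$ is the database with one record, of value $i$.

An *anomaly model* is any function $F:\mathcal X\times\mathcal D\to\{0,1\}$. The value $i$ is *normal* in $y$ if $y_i\ge1$ and $F(i,y)=0$. The number of anomalies in $x$ is

$$A(x)=\sum_i x_iF(i,x).$$

A model is *data-independent* if $F(i,x)$ does not depend on $x$. Given a metric on $\mathcal X$, let $B_x(i,r)$ count the records of $x$ within distance $r$ of $i$. The *$(\beta,r)$-model* [20], for an integer $\beta\ge1$, sets $F(i,x)=1$ exactly when $B_x(i,r)\le\beta$.

### Privacy

Fix an integer $k\ge1$. The value $i$ is *$k$-sensitive* for $x$ if it is normal in some $y$ with $\|x-y\|_1\le k$. The databases $x$ and $x+\mathbf e^i$ are *neighbors* if $i$ is $k$-sensitive for at least one of them.

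**Definition 1** (sensitive privacy [1], [2])**.** *A mechanism $M$ is $(\varepsilon,k)$-SP for $F$ if $\mathrm P(M(x)\in R)\le e^\varepsilon\,\mathrm P(M(y)\in R)$ for all neighbors $x,y$ and all events $R$.*

We allow $\varepsilon=0$. An $(\varepsilon,k)$-SP *scheme* is a pair $(F,M)$ that may depend on a public random seed, independent of the data, such that $M$ is $(\varepsilon,k)$-SP for $F$ for almost every seed. A fixed pair is a special case. Probabilities include the seed unless we say otherwise.

Several $(0,k)$-SP schemes can be run together with independent randomness. The joint output is $(0,k)$-SP for the pointwise maximum of their models, because a value that is normal for the maximum is normal for each model. The number of anomalies is at most the sum of the individual numbers.

### Poisson sampling

Given $\lambda\in\mathbb R_{\ge0}^{\mathcal X}$, let the coordinates $x_i$ be independent Poisson variables with means $\lambda_i$. For a function $G$ on $\mathcal D$, write $D_iG(x)=G(x+\mathbf e^i)-G(x)$. For $G$ of polynomial growth, the Poisson weights give

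$$\mathbb E[x_iG(x)]=\lambda_i\,\mathbb E\,G(x+\mathbf e^i),\qquad \frac{\partial}{\partial\lambda_i}\mathbb E\,G=\mathbb E\,D_iG.\tag{1}$$

The *anomaly rate* of $i$ is $\eta_i=\mathrm P(F(i,x+\mathbf e^i)=1)$. By (1), the expected number of anomalies of value $i$ is $\lambda_i\eta_i$.

For $h\in\mathbb R^{\mathcal X}$, put

$$\partial_hG=\sum_i\lambda_ih_i\,\mathbb E\,D_iG.$$

This is the rate of change of $\mathbb E\,G$ when each $\lambda_i$ moves with velocity $\lambda_ih_i$.

For bounded functions $w=(w_i)_{i\in\mathcal X}$ on $\mathcal D$, the *Skorohod integral* is

$$I(w)(x)=\sum_i\big[x_iw_i(x-\mathbf e^i)-\lambda_iw_i(x)\big],$$

where the first term is zero if $x_i=0$. It satisfies the following identities [14]:

$$\mathbb E[G\,I(w)]=\mathbb E\sum_i\lambda_iw_iD_iG,\tag{2}$$

$$\mathbb E\,I(w)^2=\mathbb E\sum_i\lambda_iw_i^2+\mathbb E\sum_{i,j}\lambda_i\lambda_j\,D_jw_i\,D_iw_j.\tag{3}$$

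Identity (2) follows from (1). For (3), direct substitution gives $D_jI(w)=w_j+I(D_jw)$. Apply (2) with $G=I(w)$, and then apply it again to each $\mathbb E[w_jI(D_jw)]$.

A *statistic* of a scheme is a function $G(x)=\mathbb E\,\xi(M(x))$, where $\xi$ takes values in $[0,1]$ and may depend on the seed. Applying (2) and (3) to $G-\frac12$ and the constant functions $w_i=h_i$ gives a bound that uses no privacy:

$$|\partial_hG|\le\tfrac12\Big(\sum_i\lambda_ih_i^2\Big)^{1/2}.\tag{4}$$

## 4 A Limit on Every Anomaly Model

The next theorem has three terms. The first is what DP allows. The second is what publishing the anomalies would reveal if they were an ordinary sample. The third accounts for the model's freedom in choosing them.

**Theorem 1.** *Fix $\varepsilon\ge0$, $k\ge1$ and an $(\varepsilon,k)$-SP scheme. For every $\lambda$, every $h$ and every statistic $G$ of the scheme,*

$$|\partial_hG|\le\frac\varepsilon2\sum_i\lambda_i|h_i|+\Big(\sum_i\lambda_i\eta_ih_i^2\Big)^{1/2}+\frac5k\sum_i\lambda_i\eta_i|h_i|.$$

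The proof replaces the indicator of being exempt by a weight that changes by at most $1/k$ per record. In the last term of (3), the effect of $j$ on $i$ is multiplied by the effect of $i$ on $j$, so only pairs of anomalies contribute. This would give a bound in terms of the second moment of the number of anomalies. To get the first moment, we also normalize by a smooth proxy $\rho^2$ for that number.

*Proof.* The right side is concave in $\eta$, so by Jensen's inequality we may fix the seed. Put $f=G-\frac12$, and

$$m_1=\sum_i\lambda_i\eta_i|h_i|,\qquad m_2=\sum_i\lambda_i\eta_ih_i^2.$$

**Part (a): the weights.** Let $\ell_i(x)\in\mathbb N\cup\{\infty\}$ be the $\ell_1$ distance from $x+\mathbf e^i$ to the set of databases in which $i$ is normal. Define

$$\varphi_i(x)=\min\{1,(\ell_i(x)-1)_+/k\},\qquad\chi_i(x)=F(i,x+\mathbf e^i).$$

For all $i$, $j$ and $x$,

$$\varphi_i(x)\le\chi_i(x),\qquad|D_j\varphi_i(x)|\le\chi_i(x)/k.\tag{5}$$

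Indeed, if $\chi_i(x)=0$, then $\ell_i(x)=0$ and $\ell_i(x+\mathbf e^j)\le1$, so $\varphi_i$ vanishes at both points. If $\chi_i(x)=1$, then (5) holds because $\ell_i$ is 1-Lipschitz or identically infinite.

If $\varphi_i(x)<1$, then $\ell_i(x)\le k$, so $x$ and $x+\mathbf e^i$ are neighbors. Applying Definition 1 to $\xi$ and $1-\xi$ and adding the two inequalities gives $1+|D_if|\le e^\varepsilon(1-|D_if|)$. Hence

$$\varphi_i(x)<1\quad\Longrightarrow\quad|D_if(x)|\le\tanh(\varepsilon/2)\le\varepsilon/2.\tag{6}$$

Splitting each term of $\partial_hG$ with the weights $1-\varphi_i^2$ and $\varphi_i^2$, we obtain

$$|\partial_hG|\le\frac\varepsilon2\sum_i\lambda_i|h_i|+|U|,\qquad U=\mathbb E\sum_i\lambda_ih_i\varphi_i^2D_if.$$

If $m_1=0$, then $U=0$ by (5). Assume from now on that $m_1>0$.

**Part (b): normalization.** Put $\nu_i=\lambda_i|h_i|$, and use the seminorm $\|v\|^2=\sum_i\nu_iv_i^2$. Define

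$$\rho(x)=\big(m_1+\|\varphi(x)\|^2\big)^{1/2},\qquad b(x)=\|\chi(x)\|/k.$$

Since $\mathbb E\|\chi\|^2=m_1$, the bounds (5) and the triangle inequality give

$$\mathbb E\rho^2\le2m_1,\qquad\mathbb E\,b^2=m_1/k^2,\qquad|D_j\rho|\le\|D_j\varphi\|\le b.\tag{7}$$

Let $z_i=\varphi_i^2/\rho$ and $w_i=h_iz_i$. These functions are bounded. The product rule $\rho\,D_if=D_i(\rho f)-f(x+\mathbf e^i)D_i\rho$ and (2) yield

$$U=\mathbb E[\rho f\,I(w)]-\mathbb E\sum_i\lambda_iw_i\,f(x+\mathbf e^i)\,D_i\rho.\tag{8}$$

We have $|f|\le\frac12$ and $\sum_i\lambda_i|w_i|=\|\varphi\|^2/\rho\le\rho$. By (7) and Cauchy–Schwarz, the last term of (8) is at most $\frac12\mathbb E[\rho b]\le m_1/(\sqrt2\,k)$ in absolute value.

**Part (c): the Skorohod integral.** Since $\rho^2\ge m_1$ and $\varphi_i\le\chi_i$, the first term of (3) is at most $m_2/m_1$. By Lemma 1 below, the second term is at most $36\,\mathbb E\,b^2=36m_1/k^2$. Therefore

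$$|\mathbb E[\rho f\,I(w)]|\le\tfrac12\sqrt{2m_1}\,\Big(\frac{m_2}{m_1}+\frac{36m_1}{k^2}\Big)^{1/2}\le\sqrt{m_2/2}+\frac{6m_1}{\sqrt2\,k}.$$

Altogether $|U|\le\sqrt{m_2/2}+7m_1/(\sqrt2\,k)\le\sqrt{m_2}+5m_1/k$. □

**Lemma 1.** *In the notation above, at every database $x$,*

$$\sum_{i,j}\nu_i\nu_j\,|D_jz_i|\,|D_iz_j|\le36\,b^2.$$

*Proof.* Let $\psi=\varphi/\rho$, so that $z_i=\varphi_i\psi_i$ and $\|\psi\|\le1$ at every database. Put

$$\bar\varphi_i=\varphi_i+\chi_i/k,\qquad c_{ij}=|D_j\psi_i|+\min\{\varphi_i,\chi_i/k\}/\rho.$$

The product rule gives $D_jz_i=\varphi_i(x+\mathbf e^j)D_j\psi_i+\psi_iD_j\varphi_i$. By (5), we have $\varphi_i(x+\mathbf e^j)\le\bar\varphi_i$ and

$$\psi_i|D_j\varphi_i|\le\frac{\varphi_i\cdot(\chi_i/k)}\rho\le\frac{\bar\varphi_i\min\{\varphi_i,\chi_i/k\}}\rho.$$

Hence $|D_jz_i|\le\bar\varphi_ic_{ij}$.

Next we bound the vector $c_{\cdot j}=(c_{ij})_i$. Clearly $\|D_j\psi\|\le2$. The identity

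$$D_j\psi=\big(D_j\varphi-\psi(x+\mathbf e^j)D_j\rho\big)/\rho$$

and (7) also give $\|D_j\psi\|\le2b/\rho$. The other summand of $c_{\cdot j}$ has seminorm at most $\min\{\|\varphi\|,b\}/\rho$. Thus

$$\|c_{\cdot j}\|\le3\min\{1,b/\rho\}.$$

Finally, $\|\bar\varphi\|\le\rho+b$ and $(\rho+b)\min\{1,b/\rho\}\le2b$. By the arithmetic–geometric mean inequality and symmetry in $i$ and $j$,

$$\sum_{i,j}\nu_i\nu_j(\bar\varphi_jc_{ij})(\bar\varphi_ic_{ji})\le\sum_j\nu_j\bar\varphi_j^2\,\|c_{\cdot j}\|^2\le9(\rho+b)^2\min\{1,b/\rho\}^2\le36b^2.\qquad\square$$

*Remark.* Privacy is used only in (6). If Definition 1 is relaxed by an additive term $\delta_0$, then Theorem 1 holds with $\varepsilon/2+\delta_0$ in place of $\varepsilon/2$.

### Data-independent and distance-based models

In the $(\beta,r)$-model, the status of an anomaly depends on only about $\beta$ nearby records. This locality removes the third term of Theorem 1.

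**Theorem 2.** *Fix an $(\varepsilon,k)$-SP scheme. Set $\kappa=0$ if its model is data-independent, and $\kappa=\beta/k^2$ if it is a $(\beta,r)$-model for any metric and any $r$. In either case, every statistic $G$ satisfies*

$$|\partial_hG|\le\frac\varepsilon2\sum_i\lambda_i|h_i|+\frac12\Big((1+\kappa)\sum_i\lambda_i\eta_ih_i^2\Big)^{1/2}.$$

*Proof.* Fix the seed and keep the notation of Part (a). Split with the weights $1-\varphi_i$ and $\varphi_i$, and take $w_i=h_i\varphi_i$. By (2) and (6), it suffices to show that $\mathbb E\,I(w)^2\le(1+\kappa)m_2$.

The first term of (3) is at most $m_2$. The second is at most

$$\sum_i\lambda_ih_i^2\,\mathbb E\sum_j\lambda_j(D_j\varphi_i)^2.\tag{9}$$

For a data-independent model, each $\varphi_i$ is constant and (9) vanishes.

For the $(\beta,r)$-model, write $B=B_x(i,r)$, a Poisson variable with some mean $\Lambda$. Then $\ell_i(x)=(\beta-B)_+$ and $\eta_i=\mathrm P(B\le\beta-1)$. Thus $D_j\varphi_i=0$ unless $j$ is within distance $r$ of $i$ and $B\le\beta-2$. Consequently

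$$k^2\,\mathbb E\sum_j\lambda_j(D_j\varphi_i)^2\le\Lambda\,\mathrm P(B\le\beta-2)=\mathbb E[B\,\mathbf 1\{B\le\beta-1\}]\le\beta\eta_i.$$

So (9) is at most $\kappa m_2$. □

## 5 The Scan Mechanism

We now show that the third term of Theorem 1 is real. The mechanism scans a public pool of random subsets of $\mathcal X$, called *windows*. Each window has a random initial score and gains score from the records that it contains. The output is the top score, and the anomalies are the records in windows that come close to it.

Fix $k\ge1$, put $\gamma=1/(k+1)$, and fix weights $q\in[0,\gamma]^{\mathcal X}$. Let $\pi$ be the law of a random set that contains each $i$ independently with probability $\pi_i=(e^{q_i}-1)/(e^\gamma-1)$. Write $\operatorname{supp}x=\{i:x_i\ge1\}$.

**Construction 1.** Scan mechanism with weights $q$

1. The seed is a Poisson process of windows $(g,S)\in\mathbb R\times2^{\mathcal X}$ with intensity $e^{-g}dg\otimes\pi$.
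2. The score of a window on $x$ is $s_x(g,S)=g+\gamma\,|S\cap\operatorname{supp}x|$.
3. The output $M(x)$ is the largest score.
4. Set $F(i,x)=1$ exactly when $i\in S$ for some window with $s_x(g,S)\ge M(x)-1$.

Almost surely there are infinitely many windows, but only finitely many have $g$ above any given level. The maximum in Step 3 is therefore attained for all $x$.

**Theorem 3.** *Construction 1 is a $(0,k)$-SP scheme. For every fixed database $x$, the following hold over the choice of the seed.*

*(a) $M(x)=\sum_{i\in\operatorname{supp}x}q_i+Z$, where $\mathrm P(Z\le t)=\exp(-e^{-t})$. In particular, $\mathbb EZ^2\le2$.*

*(b) $\mathbb E\,A(x)\le9k\langle q,x\rangle$.*

*(c) If $x\ne0$ and $K=8\big(3k\langle q,x\rangle+\|x\|_\infty\big)$, then $\mathbb E\,e^{A(x)/K}\le2$.*

*Proof.* We first prove privacy. Adding or removing one record moves all scores in the same direction, each by $0$ or $\gamma$. So it changes the difference of two scores by at most $\gamma$.

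Let $x$ and $x'=x+\mathbf e^i$ be neighbors. Then $i$ is normal in some $y$ with $\|y-x'\|_1\le k+1$. Let $(g,S)$ attain the maximum on $x'$. On $y$, its score is at least $M(y)-(k+1)\gamma=M(y)-1$. Since $F(i,y)=0$, we conclude that $i\notin S$. Hence

$$M(x)\ge s_x(g,S)=s_{x'}(g,S)=M(x')\ge M(x),$$

and the two outputs are equal.

Now fix $x$ and put $Q=\sum_{i\in\operatorname{supp}x}q_i$. By the mapping theorem for Poisson processes [21], the pairs $(s_x(g,S),S)$ form a Poisson process with intensity

$$e^{-s}ds\otimes e^{\gamma|S\cap\operatorname{supp}x|}\pi(dS).$$

The second factor has total mass $\prod_{i\in\operatorname{supp}x}(1+\pi_i(e^\gamma-1))=e^Q$. So the scores form a Poisson process with intensity $e^{Q-s}ds$, which proves (a).

Given the scores, the sets attached to them are independent and identically distributed. Each contains the values $i\in\operatorname{supp}x$ independently, with probabilities

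$$\frac{\pi_ie^\gamma}{e^{q_i}}=\frac{1-e^{-q_i}}{1-e^{-\gamma}}\le(k+2)q_i\le3kq_i.\tag{10}$$

Here we used $1-e^{-\gamma}\ge\gamma/(1+\gamma)$.

Let $L$ be the number of scores in $[M(x)-1,M(x)]$. The numbers $e^{Q-s}$ form a unit-rate Poisson process on $(0,\infty)$. If $E$ is its first point, then $E$ is exponential with mean 1, and given $E$ the variable $L-1$ is Poisson with mean $(e-1)E$. Thus

$$\mathbb EL=e,\qquad\mathbb E\,u^L=\frac u{e-(e-1)u}\quad\text{for }1\le u\le1.2.$$

The count $A(x)$ is at most the sum of $Y=\sum_{i\in S}x_i$ over these $L$ windows. The copies of $Y$ are independent of one another and of $L$. By (10), $\mathbb EY\le3k\langle q,x\rangle$, which proves (b).

For (c), note that $x_i/K\le1/8$ and that $e^t-1\le1.1t$ on $[0,1/8]$. Therefore

$$u:=\mathbb E\,e^{Y/K}\le\exp\big(1.1\cdot3k\langle q,x\rangle/K\big)\le e^{1.1/8}<1.2,$$

and $\mathbb E\,e^{A(x)/K}\le\mathbb E\,u^L\le2$. □

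*Remark.* For equal weights, a simpler scheme achieves the same error and the same expected number of anomalies, up to constants. Round the count to a randomly shifted grid, as in replicable estimation [22], and flag all counted records when the count is within $k+1$ of a cell boundary. That scheme occasionally exempts everyone. Part (c) shows that the gain does not depend on such rare events, and part (b) handles unequal weights, which we need in Section 7.

## 6 Estimating a Distribution

Let $\mathcal X=[d]\times T$, where $T$ is a finite set. A record consists of a symbol $j$ and an identifier $t$. A *sample from $p$* is a Poisson database with $\lambda_{(j,t)}=np_j/|T|$. Equivalently, we draw a Poisson number of records, with mean $n$, whose symbols follow $p$ and whose identifiers are uniform. Let $N_j$ be the number of records with symbol $j$.

Identifiers let a model flag some records of a symbol without flagging all of them. Suppose that $n\ge1$ and $|T|\ge n^2$. Then $\sum_i\lambda_i^2\le1$, so the number of duplicates $J=\sum_i(x_i-1)_+$ satisfies

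$$\mathbb EJ\le1/2,\qquad\mathbb EJ^2\le5/4.\tag{11}$$

This follows from independence, $\mathbb E[x_i(x_i-1)]=\lambda_i^2$, and the inequalities $2(s-1)_+\le s(s-1)$ and $(s-1)_+^2\le s(s-1)$ for $s\in\mathbb N$.

We will also use the *public-sample scheme* with rates $\zeta\in[0,1]^d$. Its seed flags each value $(j,t)$ independently with probability $\zeta_j$, in all databases. It outputs the numbers $N_j'$ of flagged records with each symbol $j$. A flagged value is never normal, so this scheme is $(0,k)$-SP. The $N'_j$ are independent, and since $\lambda_i\le1$,

$$\mathbb EN_j'=np_j\zeta_j,\qquad\operatorname{Var}N_j'\le2np_j\zeta_j.\tag{12}$$

A scheme has *budget $m$* if $\mathbb E\,A(x)\le m$ for a sample from every $p$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Fix $d\ge2$, $n\ge1$, $\varepsilon\ge0$, $k\ge1$ and $0\le m\le n$. With the convention $d/0=\infty$, put*

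$$\mathcal R=\min\Big\{1,\ \sqrt{d/n}+\frac d{\varepsilon n+\sqrt{dm}+m/k}\Big\}.$$

*(a) For every $T$, every $(\varepsilon,k)$-SP scheme with budget $m$ has $\mathbb E\|M(x)-p\|_1\ge c\mathcal R$ for some $p$.*

*(b) If $|T|\ge n^2$, some $(\varepsilon,k)$-SP scheme with budget $m$ has $\mathbb E\|M(x)-p\|_1\le C\mathcal R$ for every $p$.*

*Proof.* **Part (a).** Let $d'=\lfloor d/2\rfloor$ and $0<\alpha\le1/2$. For $\theta\in[-\alpha,\alpha]^{d'}$, set

$$p_{2j-1}=\frac{1+\theta_j}{2d'},\qquad p_{2j}=\frac{1-\theta_j}{2d'}.$$

If $d$ is odd, the last symbol has probability zero. Let $\hat\theta_j$ be $d'(M(x)_{2j-1}-M(x)_{2j})$, clipped to $[-\alpha,\alpha]$. Then

$$\sum_j|\hat\theta_j-\theta_j|\le d'\,\|M(x)-p\|_1.\tag{13}$$

Put $g_j(\theta)=\mathbb E\,\hat\theta_j$, a smooth function of $\theta$. Changing $\theta_j$ corresponds to the direction $h$ that equals $1/(1+\theta_j)$ on symbol $2j-1$, equals $-1/(1-\theta_j)$ on symbol $2j$, and is zero elsewhere. It satisfies $|h_i|\le2$ and $\sum_i\lambda_i|h_i|=n/d'$.

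Let $a_j(\theta)$ be the expected number of anomalies with these two symbols, so that $\sum_ja_j(\theta)\le m$. Apply Theorem 1 and (4) to the statistic defined by $(\hat\theta_j+\alpha)/(2\alpha)$. This gives

$$\Big|\frac{\partial g_j}{\partial\theta_j}\Big|\le2\alpha\min\Big\{\frac{\varepsilon n}{2d'}+2\sqrt{a_j}+\frac{10a_j}k,\ \sqrt{n/d'}\Big\}.$$

Summing over $j$ and using Cauchy–Schwarz, for every $\theta$ we obtain

$$\sum_j\Big|\frac{\partial g_j}{\partial\theta_j}\Big|\le2\alpha H,\qquad H=\min\Big\{\frac{\varepsilon n}2+2\sqrt{d'm}+\frac{10m}k,\ \sqrt{nd'}\Big\}.\tag{14}$$

Now draw $\theta$ uniformly from the cube. Fix all coordinates except $\theta_j$. As $\theta_j$ varies, $g_j$ stays within $\alpha\,\mathbb E_{\theta_j}|\partial g_j/\partial\theta_j|$ of the midpoint of its range. The expected distance from $\theta_j$ to any fixed number is at least $\alpha/2$. Jensen's inequality and (14) therefore give

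$$\sum_j\mathbb E|\hat\theta_j-\theta_j|\ge\sum_j\mathbb E|g_j(\theta)-\theta_j|\ge\frac{d'\alpha}2-2\alpha^2H.$$

Choose $\alpha=\min\{1/2,\ d'/(8H)\}$. The right side is then at least $d'\alpha/4$. By (13), some $p$ has expected error at least $\alpha/4=\min\{1/8,\ d'/(32H)\}$. Since $d/3\le d'\le d$, this is at least $c\mathcal R$.

**Part (b).** A constant estimator has error at most 2 and needs no anomalies. We give three more schemes, using the bound $\sum_j\mathbb E|N_j/n-p_j|\le\sqrt{d/n}$.

If $\varepsilon>0$, flag nobody and add Laplace noise of scale $1/\varepsilon$ to each $N_j$ [3]. After division by $n$, the error is at most $\sqrt{d/n}+d/(\varepsilon n)$.

If $m>0$, use the public-sample scheme with all rates equal to $m/n$, and output $(N'_j/m)_j$. By (12), the budget is $m$ and the error is at most $\sqrt{2d/m}$.

If $m>0$, we may also put $q_0=m/(9kn)\le\gamma$. For each symbol $j$, run an independent scan mechanism with weight $q_0$ on that symbol and weight zero elsewhere. Divide the outputs by $nq_0$. By Theorem 3(b), the budget is $m$. By Theorem 3(a) and (11), the error is at most

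$$\sqrt{d/n}+\frac1{2n}+\frac{9\sqrt2\,kd}m.$$

The best of these four schemes has error at most $C\mathcal R$. □

Theorem 4 locates the threshold $m\asymp dk^2$. Below it, anomalies are worth no more than public samples. Above it, a well-chosen model does better. The next corollary shows that neither class of models in Theorem 2 can do so when $\kappa\le1$.

**Corollary 1.** *For the schemes of Theorem 2, the lower bound in Theorem 4(a) holds with the denominator $\varepsilon n+\sqrt{dm}+m/k$ replaced by $\varepsilon n+\sqrt{(1+\kappa)dm}$.*

*Proof.* Use Theorem 2 in place of Theorem 1. The first entry of the minimum in (14) becomes $\varepsilon n/2+\sqrt{(1+\kappa)d'm}$, and the rest of the proof is unchanged. □

In particular, for $k\ge\sqrt\beta$, no choice of metric or radius makes $(\beta,r)$-anomalies more useful than the same number of public samples, up to a constant factor.

## 7 Testing Two Populations

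In Section 6 the hard populations were nearly uniform, so all records were about equally informative. For a given testing problem, a model can spend its anomalies on the most informative symbols. We now determine how much this helps.

Fix distributions $P$ and $Q$ on $[d]$, and discard the symbols that have probability zero under both. Put

$$\mu_j=n(P_j+Q_j),\qquad\delta_j=\frac{|P_j-Q_j|}{P_j+Q_j}.$$

Define

$$V=\max\Big\{\sum_j\mu_j\delta_j\min\big\{\delta_j,\ \varepsilon+\zeta_j(\delta_j+1/k)\big\}\ :\ \zeta\in[0,1]^d,\ \sum_j\mu_j\zeta_j\le m\Big\}.\tag{15}$$

Here $\zeta_j$ plays the role of the anomaly rate of symbol $j$.

An *admissible test* is an $(\varepsilon,k)$-SP scheme with output in $\{0,1\}$ such that $\mathbb E\,A(x)\le m$ for a sample from each mixture $(1-\tau)P+\tau Q$, $0\le\tau\le1$. The mixtures are included so that a model cannot evade the budget by flagging everyone only on databases that lie between the hypotheses. The *advantage* of a test is $\mathrm P_Q(M=1)-\mathrm P_P(M=1)$.

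**Theorem 5.** *Fix $P$, $Q$, $n\ge1$, $\varepsilon\ge0$, $k\ge1$ and $m\ge1$.*

*(a) For every $T$, every admissible test has advantage at most $18\sqrt V$.*

*(b) If $|T|\ge n^2$ and $V>0$, some admissible test has advantage at least $1-C/V$, where $C$ is an absolute constant.*

*Proof.* **Part (a).** We may assume that $V<1/4$. Let $G(x)=\mathrm P(M(x)=1)$. Fix $\tau\in(0,1)$, and put $n_j=n((1-\tau)P_j+\tau Q_j)$. The derivative of $\mathbb E\,G$ in $\tau$ is $\partial_hG$, where $h$ equals $n(Q_j-P_j)/n_j$ on symbol $j$. This derivative is linear in $h$, so we may bound the contributions of three groups of symbols separately.

The first group consists of the symbols with $\delta_j>1/2$. Suppose that it is nonempty, and let $\mu^*$ be the sum of its $\mu_j$. Take $\zeta_j=\min\{1,1/\mu^*\}$ on this group and zero elsewhere. This choice is feasible in (15) because $m\ge1$, and it shows that $V\ge\min\{\mu^*,1\}/4$. Hence $\mu^*\le4V$. Since $|D_iG|\le1$, this group contributes at most $4V$.

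Every remaining symbol has $n_j\ge\mu_j(1-\delta_j)/2\ge\mu_j/4$. Let $\bar\eta_j$ be the average of the anomaly rates $\eta_{(j,t)}$ over $t$, under the current mixture. The budget says that $\sum_jn_j\bar\eta_j\le m$. Thus $\zeta_j=\bar\eta_j/4$ on the remaining symbols, and zero on the first group, is feasible in (15). Writing $s_j=\varepsilon+\bar\eta_j(\delta_j+1/k)$, we get

$$\sum_{j:\,\delta_j\le1/2}\mu_j\delta_j\min\{\delta_j,s_j\}\le4V.\tag{16}$$

For these symbols we also have $n_j|h_j|=\mu_j\delta_j$ and $n_jh_j^2\le4\mu_j\delta_j^2$, where $h_j$ is the value of $h$ on symbol $j$.

The second group consists of the remaining symbols with $\delta_j\le s_j$. By (4) and (16), it contributes at most $\big(\sum\mu_j\delta_j^2\big)^{1/2}\le2\sqrt V$.

The third group has $\delta_j>s_j$. By Theorem 1 and (16), it contributes at most

$$\frac\varepsilon2\sum\mu_j\delta_j+2\Big(\sum\mu_j\bar\eta_j\delta_j^2\Big)^{1/2}+\frac5k\sum\mu_j\bar\eta_j\delta_j\le20V+4\sqrt V.$$

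The derivative is therefore at most $24V+6\sqrt V\le18\sqrt V$ in absolute value. Integrating over $\tau$ proves (a).

**Part (b).** We may assume that $V\ge1$, since otherwise a constant test suffices for $C\ge1$. Let $\zeta$ attain the maximum in (15). One of the quantities

$$V_1=\sum_j\mu_j\delta_j\min\{\delta_j,\varepsilon\},\qquad V_2=\sum_j\mu_j\zeta_j\delta_j^2,\qquad V_3=\sum_j\mu_j\delta_j\min\{\delta_j,\zeta_j/k\}$$

is at least $V/3$. Let $\sigma_j$ be the sign of $Q_j-P_j$.

We use the following observation. Suppose that $0\le q_j\le\delta_j$ for all $j$. Then the means of $\sum_j\sigma_jq_jN_j$ under $Q$ and $P$ differ by $\Gamma=\sum_j\mu_j\delta_jq_j$. Its variance under either hypothesis is at most $\sum_j\mu_jq_j^2\le\Gamma$.

If $V_1\ge V/3$, take $q_j=\min\{\delta_j,\varepsilon\}$. Let $W$ be $\sum_j\sigma_jq_jN_j$ plus Laplace noise of scale 1. This is $\varepsilon$-DP and needs no anomalies. Here $\Gamma=V_1$.

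If $V_2\ge V/3$, use the public-sample scheme with rates $\zeta$, and let $W=\sum_j\sigma_j\delta_jN'_j$. Every mixture has $n_j\le\mu_j$, so the budget is respected. By (12), the two means differ by $\Gamma=V_2$, and the variances are at most $2\Gamma$.

If $V_3\ge V/3$, take $q_j=\frac19\min\{\delta_j,\zeta_j/k\}\le\gamma$. Run one scan mechanism with these weights on the symbols with $\sigma_j=1$, and another on those with $\sigma_j=-1$. Let $W$ be the first output minus the second. By Theorem 3(b), the expected number of anomalies is at most $9k\sum_jn_jq_j\le m$. By Theorem 3(a), $W$ differs from $\sum_j\sigma_jq_jN_j$ by at most $|Z|+|Z'|+J$, where $Z$ and $Z'$ are Gumbel variables. By (11), this difference has a second moment bounded by an absolute constant. Here $\Gamma=V_3/9$.

In each case there are two centers at distance $\Gamma\ge V/27$, one for each hypothesis. Under each hypothesis, the mean squared distance of $W$ from its center is $O(\Gamma+1)$. Threshold $W$ at the midpoint of the centers. By Chebyshev's inequality, each error probability is $O((\Gamma+1)/\Gamma^2)=O(1/V)$. □

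For a fixed anomalous fraction $m/n$, the quantity $V$ is proportional to $n$. Theorem 5 thus determines the sample complexity up to a constant factor, among sample sizes with $m\ge1$.

Two examples illustrate the formula. If every $\delta_j$ equals $\alpha$ and $m\le n$, then

$$V\asymp\min\{n\alpha^2,\ \varepsilon n\alpha+m\alpha^2+m\alpha/k\},$$

which shows the same three resources as Theorem 4. At the other extreme, suppose that a symbol is absent under $P$ and has expected count $v\le m$ under $Q$. Flagging it contributes $v$ to $V$, whereas without anomalies it contributes $v\min\{1,\varepsilon\}$. This is the rare-record setting for which sensitive privacy was designed.

## 8 Conclusion

We have determined how far sensitive privacy can improve on differential privacy for distribution estimation and simple testing, under Poisson sampling and a bound on the expected number of anomalies. With a public seed and record identifiers, flagging records at rate $\zeta$ can either make that fraction of them public or act as an extra privacy budget of order $\zeta/k$ for all of them. For these two tasks, no anomaly model achieves more, up to constant factors. This gives the parameter $k$ a statistical meaning: it sets the rate at which anomalies can be exchanged for privacy budget.

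Our lower bounds also apply to models that flag at most $m$ records in every database. We do not know whether the term $m/k$ remains achievable under that stricter requirement.
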